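# Local Asymptotic Normality for Mixed Fractional Brownian Motion under Nonlinear and Endogenous Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local asymptotic normality (LAN) for the scale and the Hurst index $H>3/4$ of a mixed fractional Brownian motion on a horizon $T\to\infty$. Cai and Shang proved LAN for exact samples on an equidistant high-frequency grid. We prove it, with rate $\sqrt T$, whenever the process is seen exactly at deterministic times with bounded gaps and the pieces of path between them pass independently through arbitrary Markov kernels. The information is that of the continuous record if and only if these data would reconstruct a Brownian path with vanishing average mean square error. For sampling at sequential stopping times with bounded gaps, we obtain a quadratic expansion with possibly random information, and LAN with the full information when the mesh tends to zero, however slowly. The main tool is a decoupling inequality for the law of the path given the data.

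## 1. Introduction

Let
$$Y_t=\sigma B^H_t+B_t,\qquad \theta=(\sigma,H)\in\Theta:=(0,\infty)\times(3/4,1),$$
where $B^H$ is a standard fractional Brownian motion and $B$ is an independent standard Brownian motion. We ask which data about the path on $[0,T_n]$, with $T_n\to\infty$, give an experiment that is LAN.

**Definition 1 (LAN).** A sequence $(\mathbb P^n_\theta)$ is LAN at $\theta$, with nonsingular rate matrices $\phi_n\to0$ and positive definite information $I$, if there are $Z_n\Rightarrow\mathcal N(0,I)$ such that, for every $u$,
$$\log\frac{d\mathbb P^n_{\theta+\phi_nu}}{d\mathbb P^n_\theta}=u^\top Z_n-\tfrac12u^\top Iu+o_{\mathbb P}(1).$$

The property matters because of the following bound of Hájek and Le Cam; see [12].

**Theorem 1.** Assume LAN at $\theta$. For all estimators $\hat\theta_n$ and every bounded, continuous, symmetric loss $\ell\ge0$ with convex sublevel sets,
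$$\lim_{c\to\infty}\liminf_n\sup_{|u|\le c}\mathbb E_{\theta+\phi_nu}\,\ell\big(\phi_n^{-1}(\hat\theta_n-\theta)-u\big)\ge\mathbb E\,\ell\big(\mathcal N(0,I^{-1})\big).$$

Chigansky and Kleptsyna [7] proved LAN for the continuous record of $Y$. Cai and Shang [3] proved it for the samples $Y_{i\Delta_n}$, $i\le n$, with $\Delta_n=n^{-\alpha}$ and $0<\alpha<1$, and discussed whether the continuous result can be transferred to discrete data. Equidistant samples are also treated in [2] for $H<3/4$, in [4] for $H=3/4$, and in [5] for the mixed fractional Ornstein–Uhlenbeck process. Related results are [1] for pure fractional noise and [15] for additive Gaussian noise. In all these works the data are Gaussian.

Zhang and Xiao [16] recently obtained LAN for a fractional autoregression in log-chi-square noise, by a blocking argument that uses log-concavity of the noise. Le Cam and Yang [11] studied the preservation of LAN under loss of information, mainly for independent observations.

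We replace the grid of [3] by a general observation scheme. Between exact observations, the data may consist of irregular samples, samples with any noise, rounded increments, signs, maxima and minima, or exit times. We assume no smoothness, log-concavity or stationarity, and the scheme may change with $n$. We prove LAN for all such schemes with bounded gaps and determine exactly which of them keep all the information. We also treat endogenous sampling times.

The difficulty is that the likelihood has no usable formula. Given the data, the path follows a non-Gaussian law with long-range interactions, and we need a central limit theorem under that law. We take two independent copies from it. Exchanging their pieces produces an Ising model whose couplings do not involve the observation kernels. Each copy, taken alone, is a mixed fractional Brownian motion, so Gaussian estimates control the couplings. The exchange argument adapts the Edwards–Sokal coupling [8] and cluster swapping [14], and the use of cut points comes from one-dimensional long-range percolation [13].

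Section 2 states the results. Section 3 treats the continuous record, and Section 4 proves the decoupling inequality. Sections 5 and 6 prove the two main theorems. The appendices construct an efficient estimator and discuss the assumptions.

## 2. Main Results

Put $p=2H-1\in(1/2,1)$. The spectral density of $dY$, and the information found in [7], are
$$s(\lambda)=s_\theta(\lambda)=1+\sigma^2c_H|\lambda|^{-p},\qquad I(\theta)=\frac1{4\pi}\int_{\mathbb R}\nabla\log s\,(\nabla\log s)^\top d\lambda,$$
where $c_H=\Gamma(2H+1)\sin(\pi H)$ and $\nabla=\nabla_\theta$. The matrix $I(\theta)$ is finite and positive definite.

### 2.1. Observation schemes

A *scheme* on $[0,T]$ is a Markov kernel, not depending on $\theta$, from the path to a standard Borel space. We write $O$ for the scheme and for its output. Given times $0=\tau_0<\dots<\tau_N=T$, called *anchors*, the $k$th *cell* is $[\tau_{k-1},\tau_k]$. The $k$th *piece* is the path $Y_t-Y_{\tau_{k-1}}$ on that cell.

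**Definition 2.** Let $L\ge1$.

(a) A scheme is *$L$-local* if it has deterministic anchors with gaps at most $L$ and $O=(O_1,\dots,O_N)$. Here $O_k$ consists of $Y_{\tau_k}-Y_{\tau_{k-1}}$ and the output of an arbitrary Markov kernel applied to the $k$th piece. The kernels act independently.

(b) A scheme is *$L$-anchored* if the following holds when its input is a standard Brownian motion. The output $O$ determines finitely many anchors with gaps at most $L$, together with the values of the path at these anchors, and the pieces are conditionally independent given $O$.

Local schemes are anchored. So are *sequential schemes*, defined as follows. At time $\tau_{k-1}$ the observer uses the data collected so far to choose a stopping rule for the future increments, bounded by $\min(L,T-\tau_{k-1})$. At the resulting time $\tau_k$ the observer records $\tau_k$, $Y_{\tau_k}$ and any function of the piece. We require $T$ to be reached in finitely many steps. For Brownian input, the strong Markov property factorizes the joint law of pieces and records over $k$, which gives (b).

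### 2.2. Exact score functions and the LAN property

Let $O^n$ be a scheme on $[0,T_n]$, with law $\mathbb P^n_\theta$. Let $S=S_{T_n}$ be the score of the continuous record, given in (3.3) below. The score of $O^n$ is $\mathbb E[S\mid O^n]$. Define
$$\Xi_n=\frac{\mathbb E[S\mid O^n]}{\sqrt{T_n}},\qquad V_n=\frac{\operatorname{Var}(S\mid O^n)}{T_n},\qquad \mathcal I_n=\operatorname{Var}(\Xi_n).$$
Thus $T_n\mathcal I_n$ is the Fisher information of the data.

**Theorem 2.** Let $\theta\in\Theta$ and $T_n\to\infty$, and let $O^n$ be $L_n$-anchored with $(\log L_n)^2=o(\log T_n)$. For every bounded sequence $h_n\in\mathbb R^2$,
$$\log\frac{d\mathbb P^n_{\theta+h_n/\sqrt{T_n}}}{d\mathbb P^n_\theta}=h_n^\top\Xi_n-\tfrac12h_n^\top\big(I(\theta)-V_n\big)h_n+o_{\mathbb P}(1).\tag{2.1}$$

(i) If the schemes are $L_n$-local, then $I(\theta)-V_n-\mathcal I_n\to0$ in $L^1$. Moreover $\Xi_n\Rightarrow\mathcal N(0,\mathcal I)$ along every subsequence on which $\mathcal I_n\to\mathcal I$.

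(ii) If in addition $L_n$ is bounded, then $\liminf_n\lambda_{\min}(\mathcal I_n)>0$. The experiments are then LAN with rate matrices $(T_n\mathcal I_n)^{-1/2}$ and identity information.

(iii) If in addition $T_n$ is an integer, $\tau_k=k$, and one kernel is used for all $k$ and $n$, then $\mathcal I_n$ converges.

To decide when no information is lost, define the reconstruction error
$$\rho_n=\frac1{T_n}\int_0^{T_n}\mathbb E\operatorname{Var}(Y_t\mid O^n)\,dt.$$
Let $\rho_n^B$ be the same quantity for standard Brownian input. It does not depend on $\theta$.

**Theorem 3.** Let $\theta\in\Theta$ and $T_n\to\infty$, and let $O^n$ be $L$-anchored with $L$ fixed.

(i) If $\rho_n\to0$, then $V_n\to0$ in $L^1$, and the experiments are LAN with rate $T_n^{-1/2}$ and information $I(\theta)$.

(ii) If the schemes are $L$-local, the following are equivalent:

- (a) $\rho_n\to0$;
- (b) LAN holds with rate $T_n^{-1/2}$ and information $I(\theta)$;
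- (c) $u^\top\mathcal I_nu\to u^\top I(\theta)u$ for some $u\ne0$;
- (d) $\rho_n^B\to0$.

**Corollary 1.** Let $\theta\in\Theta$ and $T_n\to\infty$.

(a) Exact samples on any deterministic grids of $[0,T_n]$ with uniformly bounded gaps are LAN. The information at rate $T_n^{-1/2}$ is $I(\theta)$ if and only if $\sum_k(\tau_k-\tau_{k-1})^2=o(T_n)$.

(b) Sequential schemes with uniformly bounded gaps and $\sum_k(\tau_k-\tau_{k-1})^2=o_{\mathbb P}(T_n)$ are LAN with rate $T_n^{-1/2}$ and information $I(\theta)$.

**Remark 1.** Part (a) contains the main theorem of [3], for every $\Delta_n\to0$ with $n\Delta_n\to\infty$. The matrix $M_n$ of [3] is the unit lower triangular matrix that diagonalizes $\mathcal I_n$. It therefore converges to the one that diagonalizes $I(\theta)$, and its logarithmic terms cancel. The constant $c_H$ is printed in [3] with an extra factor $1/(2\pi)$; the value above, as in [7], is the one that matches the Fourier convention of [3].

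**Remark 2.** Here are three examples with non-Gaussian data.

1. Record the high, low and closing values on each unit interval. This is LAN, and the limiting information $\mathcal I$ satisfies $0\prec\mathcal I\prec I(\theta)$.
2. Record $Y$ exactly at the integers, and on a grid of mesh $\Delta_n\to0$ with i.i.d. centered errors from a fixed law of finite variance. Local averaging gives $\rho_n\to0$, so no information is lost.
3. Sample whenever $Y$ has moved by $\delta_n$, or one unit of time has passed, since the last sample. If the cell containing $t$ is longer than $2\varepsilon$, then $|Y_{t+\varepsilon}-Y_t|$ or $|Y_{t-\varepsilon}-Y_t|$ is at most $2\delta_n$. Hence Corollary 1(b) applies for every $\delta_n\to0$.

## 3. Preliminaries: Score Functions

Throughout, $C$ denotes constants that may depend on $\theta$, and $\|\cdot\|_q$ is the $L^q(\mathbb P)$ norm. We often drop the index $n$. This section reproves the LAN theorem of [7], together with an approximation of the score that we need later.

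Extend $Y$ to $\mathbb R$ with stationary increments. For real $f\in L^1\cap L^2$, let $Y(f)=\int f\,dY$. Then
$$\|f\|_\theta^2:=\mathbb EY(f)^2=\frac1{2\pi}\int|\hat f|^2s\,d\lambda\le C\big(\|f\|_{L^1}^2+\|f\|_{L^2}^2\big).\tag{3.1}$$
Let $\mathcal H_T$ be $L^2[0,T]$ with this norm. For a symmetric Hilbert–Schmidt operator $A$ on $\mathcal H_T$ with eigenpairs $(a_j,e_j)$, put $\mathcal Q(A)=\sum_ja_j(Y(e_j)^2-1)$. We use the standard facts
$$\mathbb E\mathcal Q(A)\mathcal Q(A')=2\langle A,A'\rangle_F,\qquad\|\mathcal Q(A)\|_q\le C_q\|A\|_F,\qquad \mathbb Ee^{\mathcal Q(A)}\le e^{2\|A\|_F^2},\tag{3.2}$$
the last one for $\|A\|_{\rm op}\le1/4$.

For a real even $r$ with $\int r^2s<\infty$, define $A_T(r)$ by $\langle A_T(r)f,f\rangle_\theta=\frac1{2\pi}\int|\hat f|^2rs$.

**Lemma 1.** For $T\ge1$,
$$\|A_T(r)\|_F^2\le\frac T{2\pi}\int r^2(1+CT^{-p}s)\,d\lambda.$$
For fixed $r$, $\|A_T(r)\|_{\rm op}=o(\sqrt T)$.

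*Proof.* Let $(e_j)$ be an orthonormal basis. The Fourier transform of $A_T(r)e_j$ is a projection of $r\hat e_j$, so $\|A_T(r)e_j\|_\theta^2\le\frac1{2\pi}\int r^2|\hat e_j|^2s$. Since $\hat e_j=\frac1{2\pi}\hat e_j*\hat 1_{[0,T]}$, Bessel's inequality gives
$$\sum_j|\hat e_j(\lambda)|^2\le\frac1{2\pi}\int\frac{|\hat1_{[0,T]}(\lambda-\mu)|^2}{s(\mu)}\,d\mu\le\frac T{s(\lambda)}+CT^{1-p}.$$
The last step uses $|1/s(\lambda)-1/s(\mu)|\le C|\lambda-\mu|^p$. This proves the first claim. It also gives
$$\|A_T(r)\|_{\rm op}\le K+C\Big(T\int_{|r|>K}r^2s\Big)^{1/2}$$
for every $K$, which proves the second. ∎

Because $1/2<p<1$, the coordinates of $\nabla\log s$ belong to $L^2(s\,d\lambda)$. We set
$$S=\tfrac12\mathcal Q\big(A_T(\nabla\log s)\big),\qquad\text{so that}\qquad \operatorname{Cov}(Y(f)^2,S)=\nabla\|f\|_\theta^2\quad(f\in\mathcal H_T).\tag{3.3}$$

For an interval $E$, let $E^g$ be $E$ shortened by $g$ at both ends. A *local form* $Q$ is specified by finitely many reals $c_i$ and functions $\varphi_i\in C_c^\infty(-\kappa,\kappa)$ with $\int\varphi_i=0$. We write
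$$U_i(t)=Y(\varphi_i(\cdot-t)),\qquad X_t=\sum_ic_i\big(U_i(t)^2-\mathbb EU_i(t)^2\big),\qquad Q(E)=\int_{E^\kappa}X_t\,dt.$$
Thus $Q(E)$ is a function of the increments in $E$. The *symbol* of $Q$ is $\psi=\sum_ic_i|\hat\varphi_i|^2s$.

The spectral densities of the $U_i$ are bounded and square integrable. Hence $Q(E)=\mathcal Q(A)$ with $\|A\|_{\rm op}$ bounded independently of $E$. Also the covariance function of $X$ is integrable, with integral $\frac1\pi\int\psi^2$. For Borel sets $G$ of finite measure this gives
$$\Big\|\int_GX_t\,dt\Big\|_q\le C_{q,Q}|G|^{1/2}.\tag{3.4}$$

**Lemma 2.** (a) The symbols of local forms are dense among real even functions in $L^2(\mathbb R)$. For $u\in\mathbb R^2$,
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\big(u^\top S-Q([0,T])\big)^2\le\frac1{4\pi}\int(u^\top\nabla\log s-2\psi)^2\,d\lambda.$$

(b) $\operatorname{Var}(S)/T\to I(\theta)$ and $S/\sqrt T\Rightarrow\mathcal N(0,I(\theta))$.

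(c) For bounded $h=h_T$, the likelihood ratio $\mathcal L_T$ of the continuous record at $\theta+h/\sqrt T$ is uniformly integrable, and
$$\mathbb E\big|\mathcal L_T-\exp\big(h^\top S/\sqrt T-\tfrac12h^\top I(\theta)h\big)\big|\to0.$$

*Proof.* (a) Let an even $w\in L^2$ be orthogonal to all symbols. Using $\varphi$ and $\varphi+\varphi(\cdot-t)$, we get $\int ws|\hat\varphi|^2\cos(\lambda t)\,d\lambda=0$ for all $t$. Hence $w=0$.

Put $r=u^\top\nabla\log s$. Lemma 1 gives $\limsup\operatorname{Var}(u^\top S)/T\le\frac1{4\pi}\int r^2$. By (3.3), $\operatorname{Cov}(u^\top S,Q([0,T]))/T\to\frac1{2\pi}\int r\psi$. Finally $\operatorname{Var}Q([0,T])/T\to\frac1\pi\int\psi^2$. Expanding the square proves the inequality.

(b) Let $2\psi\to r$ in (a) to get the variance. The central limit theorem follows from Lyapunov's criterion, because $\|A_T(r)\|_{\rm op}/\|A_T(r)\|_F\to0$, as in [3, Lemma 2].

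(c) Put $\delta=h/\sqrt T$. Under $\theta+\delta$ the covariance operator on $\mathcal H_T$ is $1+A$, with $A=A_T(s_{\theta+\delta}/s-1)$. For a small fixed $\varepsilon>0$, Taylor's formula gives
$$|s_{\theta+\delta}/s-1-\delta^\top\nabla\log s|\le C|\delta|^2(1-1/s)(|\lambda|^\varepsilon+|\lambda|^{-\varepsilon}),$$
and the right side belongs to $L^2(s\,d\lambda)$. By Lemma 1, $\|A-A_T(\delta^\top\nabla\log s)\|_F=O(T^{-1/2})$, $\|A\|_F=O(1)$ and $\|A\|_{\rm op}\to0$. In an eigenbasis of $A$,
$$\log\mathcal L_T=\frac12\sum_j\Big(\frac{a_j}{1+a_j}Y(e_j)^2-\log(1+a_j)\Big)=\tfrac12\mathcal Q(A)-\tfrac14\|A\|_F^2+o_{\mathbb P}(1).$$
This equals $h^\top S/\sqrt T-\frac12h^\top I(\theta)h+o_{\mathbb P}(1)$. The nonnegative variables $\mathcal L_T$ and all their weak limit points have mean one, so they are uniformly integrable. The exponential in the statement is bounded in $L^2$ by (3.2). ∎

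## 4. Decoupling Given the Observation

In this section $O$ is an $L$-anchored scheme applied to the increments on a deterministic window $W$, and $\Lambda=1+\log L$. The *increments outside* an interval are the $Y(f)$ with $f$ vanishing on it. Constants do not depend on $O$, $W$ or $L$. Our aim is the following inequality.

**Proposition 1.** Let $E\subset W$ be a deterministic interval and let $g\ge4$. Let $F\in L^4$ be a function of $O$ and of the increments in $E^g$. Let $\mathcal G$ be generated by $O$ and the increments outside $E$. Then
$$\big\|\mathbb E[F\mid\mathcal G]-\mathbb E[F\mid O]\big\|_2\le C\Big(\frac{\Lambda^2}{\log g}\Big)^2\|F\|_4.\tag{4.1}$$
If $O$ is $L$-local, let $O_E$ collect the outputs of the cells contained in $E$. For $F$ depending only on the increments in $E^g$, the same bound holds for $\|\mathbb E[F\mid O]-\mathbb E[F\mid O_E]\|_2$.

### 4.1. The law on a window given the outside

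Let $R$ be the function with Fourier transform $1-1/s=a/(a+|\lambda|^p)$, where $a=\sigma^2c_H$. This is Linnik's density. Rotating the contour in the inversion formula gives its classical representation
$$R(x)=\frac1\pi\int_0^\infty e^{-|x|y}\,\frac{ay^p\sin(\pi p/2)}{|a+e^{i\pi p/2}y^p|^2}\,dy.$$
The fraction is at most $C\min(y^p,y^{-p})$. Therefore
$$|R^{(j)}(x)|\le C\min\big(|x|^{p-1-j},|x|^{-p-1-j}\big),\qquad j=0,1,2,\tag{4.2}$$
and in particular $R\in L^1\cap L^2$.

Let $R_W$ be the operator on $L^2(W)$ with kernel $R(t-v)$. Put $m(t)=Y(1_{W^c}R(t-\cdot))$ for $t\in W$. Let $\mathbb P_0$ be the law under which the increments outside $W$ keep their distribution, while those in $W$ come from an independent Brownian motion.

**Lemma 3.** (a) The density $Z=d\mathbb P/d\mathbb P_0$ is
$$Z=c(m)\exp\Big(\tfrac12\mathcal Q_0(R_W)+\int_Wm\,dY\Big),$$
where $\mathcal Q_0$ is the double Wiener integral and $c(m)$ is a normalizing factor.

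(b) The function $m$ has an absolutely continuous version. It satisfies $\|m'(t)\|_2\le C\mu(\operatorname{dist}(t,W^c))$, where $\mu(d)=\min(d^{p-3/2},d^{-1-p})$.

(c) Both Kullback–Leibler divergences between $\mathbb P$ and $\mathbb P_0$ are bounded uniformly over windows of bounded length.

*Proof.* (a) Let $f\in L^2(W)$. Since $f-R*f$ has transform $\hat f/s$, the covariance of $Y(f-R*f)$ with any $Y(f_1)$ is $\int ff_1$. Hence
$$Y(f-R*f)=Y((1-R_W)f)-\langle m,f\rangle$$
is independent of the outside increments and has variance $\langle f,(1-R_W)f\rangle$.

The operator $R_W$ is nonnegative and Hilbert–Schmidt, and $1-R_W$ is positive definite, hence invertible. Given the outside, $dY$ on $W$ is therefore Gaussian with covariance $(1-R_W)^{-1}$ and mean $(1-R_W)^{-1}m$. Multiplying the one-dimensional densities in an eigenbasis of $R_W$ gives the formula.

(b) In the interior of $W$ we have $m'(t)=Y(1_{W^c}R'(t-\cdot))$. The bound follows from (3.1) and (4.2). The function $\mu$ is integrable on $(0,\infty)$ because $p>1/2$, so $m$ is absolutely continuous.

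(c) For bounded $|W|$, the norm $\|R_W\|_{\rm op}$ stays away from $1$. In the same eigenbasis, both divergences are at most $C(\|R_W\|_F^2+\mathbb E\|m\|_{L^2}^2)$, which is bounded. ∎

### 4.2. Exchanging the pieces of two copies

Take $W=[0,T]$ with $T\ge2L$, and first thin the anchors. Put $N=\lfloor T/(2L)\rfloor$. Keep $0$, $T$ and, for $1\le k<N$, the first anchor in $[2kL,2kL+L]$. There are now $N$ cells, with lengths in $[L,4L]$, and cell $k$ lies in the deterministic interval
$$W_k=[2(k-1)L,\,2(k+1)L].$$
Merging cells preserves conditional independence, and it preserves the product form of a local scheme.

Given $O$, let $\tilde Y$ be an independent copy of the whole path $Y$. Then $(\tilde Y,O)$ has the law of $(Y,O)$. A tilde marks quantities computed from $\tilde Y$. Let $\mathbf P$ be the law of $(Y,\tilde Y,O)$, and let $\mathbf P_0$ be obtained in the same way from $\mathbb P_0$. Bayes' formula gives
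$$\frac{d\mathbf P}{d\mathbf P_0}=\frac{Z\tilde Z}{\mathbb E_0[Z\mid O]}.\tag{4.3}$$

The difference $D=Y-\tilde Y$ vanishes at the anchors. Let $D_k$ equal $D$ on cell $k$ and zero elsewhere. For $G\subset\{1,\dots,N\}$, the *swap of $G$* exchanges the pieces of $Y$ and $\tilde Y$ in the cells of $G$. It replaces $D_k$ by $-D_k$ for $k\in G$. It fixes $Y+\tilde Y$, $O$ and the increments outside $W$. By Definition 2(b), **every swap preserves $\mathbf P_0$**.

For $1\le j<k\le N$ define the couplings
$$J_{jk}=-\frac12\iint R''(t-v)D_j(t)D_k(v)\,dt\,dv,$$
and for $1\le k\le N$ define
$$J_{0k}=-\frac12\int(m-\tilde m)'(t)\,D_k(t)\,dt.$$
The index $0$ stands for the outside of $W$, which is never swapped.

**Lemma 4.** The integrals converge absolutely. For $1\le j<k\le N$,
$$\|J_{jk}\|_q\le C_q\Lambda^2(k-j)^{-3-p},$$
and for $1\le k\le N$,
$$\|J_{0k}\|_1\le CL\int_{W_k\cap W}\mu(\operatorname{dist}(t,W^c))\,dt.$$

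*Proof.* Let $\omega(y)=\max(y^{1/4},y^H)$ and
$$x_k=\sup_{t\ne v\in W_k}\frac{|Y_t-Y_v|+|\tilde Y_t-\tilde Y_v|}{\omega(|t-v|)}.$$
For each copy, the supremum is at most a constant times the maximum of $O(L^2)$ variables. These are the $1/4$-Hölder seminorms on the intervals $[i,i+2]$ and the ratios $|Y_i-Y_j|/|i-j|^H$, for integers $i\ne j$. They have uniformly Gaussian tails, by Fernique's theorem for the seminorms. Hence $\|x_k\|_q\le C_q\Lambda^{1/2}$.

At distance $y$ from an endpoint of cell $k$ we have $|D_k|\le x_k\omega(y)$. For adjacent cells, (4.2) and $2H=1+p$ give
$$|J_{k,k+1}|\le Cx_kx_{k+1}\int_0^{8L}y\,\omega(y)^2|R''(y)|\,dy\le Cx_kx_{k+1}\Big(\int_0^1y^{p-3/2}dy+\int_1^{8L}\frac{dy}y\Big).$$
This is at most $C\Lambda x_kx_{k+1}$.

If $k-j\ge2$, the cells are at distance at least $L(k-j)/2$. Hence
$$|J_{jk}|\le Cx_jx_kL^{2+2H}\big(L(k-j)\big)^{-3-p}=Cx_jx_k(k-j)^{-3-p}.$$
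The bound on $J_{0k}$ follows from Lemma 3(b), the Cauchy–Schwarz inequality and $\Lambda^{1/2}L^H\le CL$. ∎

**Lemma 5.** The density (4.3) equals $\exp\big(\sum_{0\le j<k\le N}J_{jk}\big)$ times a factor that is almost surely invariant under all swaps.

*Proof.* Let $R^\varepsilon=R\,\chi(\cdot/\varepsilon)$, where $\chi$ is smooth and even, vanishes near $0$, and equals $1$ outside $[-1,1]$. Integration by parts defines
$$b_\varepsilon(x,y)=\iint_{W^2}R^\varepsilon(t-v)\,dx_t\,dy_v$$
for continuous paths $x,y$. Since $R^\varepsilon(0)=0$, we have $\mathcal Q_0(R^\varepsilon_W)=b_\varepsilon(Y,Y)$. This converges to $\mathcal Q_0(R_W)$ in $L^2(\mathbb P_0)$. Now
$$b_\varepsilon(Y,Y)+b_\varepsilon(\tilde Y,\tilde Y)=\tfrac12b_\varepsilon(Y+\tilde Y,Y+\tilde Y)+\tfrac12\sum_kb_\varepsilon(D_k,D_k)+\sum_{j<k}b_\varepsilon(D_j,D_k).$$
The first two terms on the right are invariant under swaps. The functions $(R^\varepsilon)''$ satisfy (4.2) uniformly in $\varepsilon\le1$, so $b_\varepsilon(D_j,D_k)\to2J_{jk}$ by dominated convergence. Swaps preserve $\mathbf P_0$, so invariance passes to limits in probability.

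For the linear terms,
$$\int m\,dY+\int\tilde m\,d\tilde Y=\tfrac12\int(m+\tilde m)\,d(Y+\tilde Y)+\sum_kJ_{0k},$$
and the first term on the right is invariant. The remaining factors of (4.3) depend only on $m$, $\tilde m$ and $O$. ∎

Given $(Y,\tilde Y,O)$, declare each *bond* $e=\{j,k\}\subset\{0,\dots,N\}$ open, independently, with probability $1-e^{-2J_e^+}$.

**Lemma 6.** Fix a set $\mathcal B$ of bonds. Let $G\subset\{1,\dots,N\}$ be joined by no bond of $\mathcal B$ to its complement in $\{0,\dots,N\}$. On the event that $\mathcal B$ is the set of open bonds, the swap of $G$ preserves the law of $(Y,\tilde Y,O)$.

*Proof.* By Lemma 5, the density of this restricted law with respect to $\mathbf P_0$ is an invariant factor times
$$\prod_{e\in\mathcal B}e^{J_e}\big(1-e^{-2J_e^+}\big)\prod_{e\notin\mathcal B}e^{-|J_e|}.$$
The swap only changes the signs of some $J_e$ with $e\notin\mathcal B$. ∎

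### 4.3. Proof of Proposition 1

Put $\varepsilon=\Lambda^2/\log g$. The left side of (4.1) is at most $2\|F\|_4$, so we may assume that $\varepsilon$ is below a small absolute constant. Then $g$ is large and $L\le g^{1/8}$. We may also assume that $E^g$ has positive length.

The set $E^{g/2}\setminus E^g$ consists of two intervals of length $g/2$. In each, select $M=\lceil g^{1/4}\rceil$ anchors whose indices are deterministic and spaced $r=\lceil g^{1/2}\rceil$ apart. This is possible because $4LMr\le g/4$.

Call $\tau_i$ a *cut* if no open bond $\{j,k\}$ has $1\le j\le i<k$. Let $\mathcal A$ be the event that both groups of selected anchors contain a cut, and that no cell between the first and last selected anchors has an open bond to $0$. We bound $\mathbf P(\mathcal A^c)$ using Lemma 4 and the fact that $e$ is open with conditional probability at most $2|J_e|$.

*Bonds to $0$.* For the cells concerned, $W_k$ is at distance at least $g/4$ from $W^c$. The expected number of their open bonds to $0$ is at most $CLg^{-p}\le Cg^{-1/4}$.

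*Long bonds.* Consider the open bonds with $k-j>r$ that cross a selected anchor. Their expected number is at most
$$C\Lambda^2M\sum_{d>r}d^{-2-p}\le Cg^{-1/4}.$$

*Short bonds.* A bond with $k-j\le r$ crosses at most one selected anchor of each group. Within a group, the events that no open short bond crosses $\tau_i$ are therefore conditionally independent. Their conditional probabilities are at least $e^{-2\mathcal E_i}$, where
$$\mathcal E_i=\sum_{1\le j\le i<k}|J_{jk}|,\qquad\|\mathcal E_i\|_8\le C\Lambda^2.$$
By Markov's inequality, $\mathbf P(\mathcal E_i>\frac1{16}\log g)\le C\varepsilon^8$. Outside an event of probability $C\varepsilon^8$, at least $M/2$ anchors of the group thus have $e^{-2\mathcal E_i}\ge g^{-1/8}$. The conditional probability that all of them are crossed by open short bonds is at most $\exp(-g^{1/8}/2)$.

Since $\varepsilon\ge1/\log g$, these estimates give $\mathbf P(\mathcal A^c)\le C\varepsilon^8$.

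Let $F_1=\mathbb E[F\mid\mathcal G]-\mathbb E[F\mid O]$. Then $\mathbb E[F_1\mid O]=0$ and $\mathbb E[FF_1]=\|F_1\|_2^2$, so
$$\|F_1\|_2^2=\tfrac12\mathbb E(F-\tilde F)(F_1-\tilde F_1).$$
The event $\mathcal A$ depends only on the set of open bonds. On $\mathcal A$, swap the cells between the first cut of the left group and the first cut of the right group. These cells cover $E^g$ and lie in $E$. The swap therefore exchanges $F$ and $\tilde F$, and it fixes $F_1$ and $\tilde F_1$. By Lemma 6, the contribution of $\mathcal A$ to the expectation is zero. Hölder's inequality now gives
$$\|F_1\|_2^2\le2\|F\|_4\|F_1\|_2\,\mathbf P(\mathcal A^c)^{1/4},$$
which proves (4.1).

For the second assertion, let $E'$ be the union of the original cells contained in $E$. Since $L\le g/2$, we have $E^g\subset(E')^{g/2}$. Apply (4.1) to the scheme $O_E$ on the window $E'$, with the interval $E'$ and the gap $g/2$. The other outputs are generated independently from the increments outside $E'$. Adding them to $\mathcal G$ therefore does not change $\mathbb E[F\mid\mathcal G]$. Taking conditional expectations given $O$ completes the proof. ∎

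## 5. LAN Property: Proof of Theorem 2

### 5.1. The quadratic expansion

For a random variable $\zeta$, put
$$\Gamma(\zeta)=\log\mathbb E[e^\zeta\mid O]-\mathbb E[\zeta\mid O]-\tfrac12\operatorname{Var}(\zeta\mid O).$$

**Lemma 7.** If $\mathbb Ee^{4|\zeta|}$ and $\mathbb Ee^{4|\zeta'|}$ are at most $K$, then
$$\mathbb E|\Gamma(\zeta)-\Gamma(\zeta')|\le C_K\|\zeta-\zeta'\|_2,\qquad\mathbb E|\Gamma(\zeta)|\le C_K\|\zeta\|_6^3.$$

*Proof.* By Jensen's inequality, the two logarithms differ by at most
$$\mathbb E\big[|\zeta-\zeta'|(e^\zeta+e^{\zeta'})\mid O\big]\;\mathbb E\big[e^{-\zeta}+e^{-\zeta'}\mid O\big].$$
Also
$$\mathbb E|\operatorname{Var}(\zeta\mid O)-\operatorname{Var}(\zeta'\mid O)|\le\|\zeta-\zeta'\|_2(\|\zeta\|_2+\|\zeta'\|_2).\tag{5.1}$$
Hölder's inequality gives the first bound.

By Taylor's formula, $6\Gamma(\zeta)$ is the third central moment of $\zeta$ under the conditional law tilted by $e^{x\zeta}$, for some $x\in[0,1]$. Its modulus is at most $8\,\mathbb E[|\zeta|^3e^{|\zeta|}\mid O]\,\mathbb E[e^{|\zeta|}\mid O]$. Hölder's inequality gives the second bound. ∎

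The likelihood ratio of $O$ is $\mathbb E[\mathcal L_T\mid O]$. Put $\zeta=h_n^\top S/\sqrt T$. The variable $\mathbb E[e^\zeta\mid O]\ge e^{\mathbb E[\zeta\mid O]}$ is bounded away from zero in probability. By Lemma 2(c), (2.1) therefore follows once $\Gamma(\zeta)\to0$ in probability. By Lemma 7 and a subsequence argument, we may take $h_n=h$ fixed.

Fix $\delta\in(0,1)$. By Lemma 2(a), there is a local form $Q$ with
$$\limsup_n\|\zeta-Q([0,T])/\sqrt T\|_2<\delta.$$
Fix an integer $M$ and cut $[0,T]$ into equal intervals $E_1,\dots,E_M$. Put $g=\sqrt T$ and $\zeta_i=Q(E_i^g)/\sqrt T$. By (3.4),
$$\limsup_n\Big\|\zeta-\sum_i\zeta_i\Big\|_2<\delta,\qquad\|\zeta_i\|_6\le C_QM^{-1/2}.\tag{5.2}$$
The variables $\zeta$, $\zeta_i$ and $\sum_i\zeta_i$ are of the form $\mathcal Q(A)$ with $\|A\|_{\rm op}\to0$. The upper limits of their variances are bounded independently of $Q$ and $M$. By (3.2), so are the upper limits of their exponential moments of any fixed order.

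Our assumption on $L_n$ says that $\Lambda^2/\log g\to0$. Suppose that $F$ depends on the increments in $E_i^g$ and is bounded in $L^4$. Suppose that $F_2$ depends on the increments outside $E_i$ and is bounded in $L^2$. With $\mathcal G$ associated to $E_i$, Proposition 1 gives
$$\mathbb E|\operatorname{Cov}(F,F_2\mid O)|\le\big\|\mathbb E[F\mid\mathcal G]-\mathbb E[F\mid O]\big\|_2\,\|F_2\|_2\to0.\tag{5.3}$$
Apply this to the pairs $(\zeta_i,\zeta_j)$ with $i\ne j$, and successively to the pairs $(e^{\zeta_i},\prod_{j>i}e^{\zeta_j})$. The conditional expectations of the exponentials are tight and bounded away from zero in probability. We obtain
$$\Gamma\Big(\sum_i\zeta_i\Big)=\sum_i\Gamma(\zeta_i)+o_{\mathbb P}(1).$$
Lemma 7 and (5.2) now give, for every $\eta>0$,
$$\limsup_n\mathbb P(|\Gamma(\zeta)|>\eta)\le\frac{C\delta+C_QM^{-1/2}}{\eta}.$$
Let $M\to\infty$ and then $\delta\to0$. This proves (2.1).

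### 5.2. Local schemes

**Lemma 8.** Take two intervals of length $\ell$ whose left endpoints are $d\ell$ apart, with $d\ge4$. Square integrable functions of the increments in these two intervals have correlation at most $Cd^{p-1}$ in modulus.

*Proof.* For jointly Gaussian families, the maximal correlation equals the maximal correlation of linear functionals [10]. Let $f_1$ and $f_2$ be supported in $[0,\ell]$ and $[d\ell,(d+1)\ell]$. Let $\chi\in C_c^\infty(-1,2)$ equal $1$ on $[0,1]$. Then $\operatorname{Cov}(Y(f_1),Y(f_2))=\iint f_1(t)f_2(v)k(t,v)\,dt\,dv$, where
$$k(t,v)=\sigma^2H(2H-1)|t-v|^{p-1}\chi(t/\ell)\chi(v/\ell-d).$$
Since $1/s(\lambda)\le C|\lambda|^p$, the Cauchy–Schwarz inequality bounds the squared correlation by
$$C\iint|\hat k(\lambda,\nu)|^2|\lambda\nu|^p\,d\lambda\,d\nu.$$
By scaling, this integral does not depend on $\ell$. For $\ell=1$ it is at most $C(\|k\|_{L^2}^2+\|\operatorname{grad}k\|_{L^2}^2)\le Cd^{2p-2}$. ∎

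*Proof of (i).* Keep the notation of Section 5.1, and put $v_i=\operatorname{Var}(\zeta_i\mid O_{E_i})$. Apply the second part of Proposition 1 to $\zeta_i$ and $\zeta_i^2$. Together with (5.1)–(5.3), this gives
$$\limsup_n\mathbb E\Big|h^\top V_nh-\sum_iv_i\Big|\le C\delta.$$
We have $\|v_i\|_2\le C_Q/M$. Given $Y$, the $v_i$ are independent, and $\mathbb E[v_i\mid Y]$ depends only on the increments in $E_i$. Lemma 8 therefore gives $\operatorname{Var}(\sum_iv_i)\le C_QM^{p-1}$.

Letting $M\to\infty$ and $\delta\to0$, we find $V_n-\mathbb EV_n\to0$ in $L^1$. Moreover
$$\mathcal I_n+\mathbb EV_n=\operatorname{Var}(S)/T\to I(\theta),\tag{5.4}$$
which proves the first claim.

The sequence $\Xi_n$ is tight. Let $\Xi$ be a weak limit along a subsequence on which $\mathcal I_n\to\mathcal I$. The likelihood ratios $\mathbb E[\mathcal L_T\mid O]$ are uniformly integrable with mean one. By (2.1), $\mathbb E\exp(h^\top\Xi-\frac12h^\top\mathcal Ih)=1$ for all $h$. Hence $\Xi\sim\mathcal N(0,\mathcal I)$. ∎

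*Proof of (ii).* Lemma 10 in Appendix A provides a statistic $G_n$ with $\mathbb E|G_n-\mathbb EG_n|^2\le C/T$ and $|\operatorname{Cov}(G_n,u^\top S)|\ge c|u|$. Since $\operatorname{Cov}(G_n,u^\top S)=\sqrt T\operatorname{Cov}(G_n,u^\top\Xi_n)$, the Cauchy–Schwarz inequality gives $u^\top\mathcal I_nu\ge c'|u|^2$. Now apply (2.1) and (i) with $h_n=\mathcal I_n^{-1/2}u$. ∎

### 5.3. Approximate additivity of the lost information

Fix a local form $Q$ and put $v(E)=\mathbb E\operatorname{Var}(Q(E)\mid O)$.

**Lemma 9.** Let the schemes be $L$-anchored with $L$ fixed. Fix $\ell\ge16$, and let $E_i=[(i-1)\ell,i\ell]$ for $i\le T/\ell$. Then
$$\limsup_n\frac1T\Big|v([0,T])-\sum_iv(E_i)\Big|\le\frac{C_{Q,L}}{\log\ell}.$$

*Proof.* Let an interval $E$ of length $y\ge16$ be cut into two intervals $E'$ and $E''$, and put $g=\sqrt y$. By (3.4), $Q(E)-Q((E')^g)-Q(E'')$ and $Q(E')-Q((E')^g)$ have $L^2$ norm $O(\sqrt g)$. Using (5.1), the inequality in (5.3), and (4.1), we get
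$$|v(E)-v(E')-v(E'')|\le Cy^{3/4}+\frac{Cy}{\log^2y}\le\frac{C'y}{\log^2y}.$$

Starting from the union of all the $E_i$, repeatedly split a union of $j\ge2$ blocks into $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ blocks. The intervals that contain a given block have lengths growing by a factor of at least $3/2$. The total error is therefore at most
$$CT\sum_{j\ge0}\big(\log\ell+j\log\tfrac32\big)^{-2}\le\frac{CT}{\log\ell}.$$
The incomplete last block contributes $O(\sqrt{T\ell})$. ∎

*Proof of (iii).* Take $\ell$ to be an integer. Apply the second part of Proposition 1 to $Q(E_i^g)$ with $g=\sqrt\ell$. With (3.4), this gives
$$v(E_i)=\mathbb E\operatorname{Var}(Q(E_i)\mid O_{E_i})+O(\ell/\log^2\ell).$$
The first term on the right depends on neither $i$ nor $n$. By Lemma 9, the upper and lower limits of $v([0,T])/T$ differ by $O(1/\log\ell)$ for every $\ell$, so they coincide. By Lemma 2(a) and (5.1), $\mathbb EV_n$ converges. By (5.4), so does $\mathcal I_n$. ∎

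## 6. Full Information: Proof of Theorem 3

### 6.1. Sufficiency

Fix a local form $Q$. Since $U_i(t)=-\int\varphi_i'(v-t)Y_v\,dv$, we have
$$\frac1T\int_\kappa^{T-\kappa}\mathbb E\operatorname{Var}(U_i(t)\mid O)\,dt\le C_Q\rho_n.$$
Writing $U=U_i(t)$, and using that $U$ and $\tilde U$ have bounded moments,
$$\mathbb E\operatorname{Var}(U^2\mid O)=\tfrac12\mathbb E(U-\tilde U)^2(U+\tilde U)^2\le C_Q\|U-\tilde U\|_2.$$
By the Cauchy–Schwarz inequality, the blocks of Lemma 9 then satisfy $\sum_iv(E_i)\le C_Q\,\ell\,T\rho_n^{1/2}$.

If $\rho_n\to0$, letting $n\to\infty$ and then $\ell\to\infty$ in Lemma 9 gives $v([0,T])=o(T)$. By Lemma 2(a), $\mathbb EV_n\to0$. Hence $\Xi_n-S/\sqrt T\to0$ in $L^2$. Part (i) follows from (2.1) and Lemma 2(b).

### 6.2. Necessity

We have just proved (a)⇒(b). By Theorem 2(i), along a subsequence with $\mathcal I_n\to\mathcal I$ the log-likelihood ratio has limiting variance $h^\top\mathcal Ih$. This gives (b)⇒(c). It remains to prove (c)⇒(d)⇒(a).

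Assume (c). By (5.4), $\mathbb E\operatorname{Var}(u^\top S\mid O)=o(T)$. Thin the anchors as in Section 4.2 and put $\ell=4L$. Let $k$ be uniform on $\{1,\dots,N\}$ and independent of the paths. For $f\in L^2[0,\ell]$ put
$$X(f)=\int_{\tau_{k-1}}^{\tau_k}f(t-\tau_{k-1})\,dY_t.$$
Call $f$ *recoverable* if the mean conditional variance of $X(f)$, given $k$, $O_k$ and the increments outside cell $k$, tends to zero. By (3.1), the recoverable functions form a closed subspace of $L^2[0,\ell]$. We show that it is the whole space.

**Step 1: each cell contributes little.** By Lemma 2(a) and a diagonal argument, there are local forms $Q_n$, with symbols $\psi_n$ and support radii $\kappa_n=o(T)$, such that
$$\mathbb E\big(u^\top S-Q_n([0,T])\big)^2=o(T),\qquad 2\psi_n\to u^\top\nabla\log s\ \text{ in }L^2.$$
Define $q_n$ and $q$ by $\hat q_n=\psi_n/s$ and $\hat q=u^\top\nabla\log s/(2s)$. Then $q_n\to q$ in $L^2$.

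Fix $\xi\in C_c^\infty(\mathbb R\setminus[0,\ell])$ and put $\xi_j=\xi(\cdot-\tau_{j-1})$. Choose an integer $M$, independent of $n$, such that $\xi_j$ vanishes on every cell whose index is congruent to $j$ modulo $M$. For each residue $c$, let $O^{(c)}$ be the scheme that reports $O_j$ for $j\equiv c$ and the entire piece for $j\not\equiv c$. Since $O$ can be generated from $O^{(c)}$,
$$\mathbb E\operatorname{Var}\big(Q_n([0,T])\mid O^{(c)}\big)=o(T).$$

Apply Section 4.2 to $O^{(c)}$. Write $Q_n([0,T])=b_n(Y,Y)-\text{const}$, with $b_n$ a symmetric bilinear form on continuous paths. Then
$$Q_n([0,T])-\tilde Q_n([0,T])=\sum_jw_j,\qquad w_j=b_n(Y+\tilde Y,D_j).$$
Swapping cell $j$ changes the sign of $w_j$ and fixes the other terms. By Lemma 6, when $j$ has no open bond, $w_j$ is uncorrelated with the other terms given the bonds. Hence
$$\sum_{j\equiv c}\mathbb E\Big[w_j^2\exp\Big(-2\sum_{e\ni j}|J_e|\Big)\Big]\le\mathbb E\Big(\sum_jw_j\Big)^2=o(T).$$
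By Lemma 4, $\sum_{e\ni j}|J_e|$ is bounded in $L^1$. From now on take $c\equiv k$. We conclude that $w_k\to0$ in probability.

**Step 2: a shift of the neighbouring cells.** Discard the $o(N)$ values of $k$ for which cell $k$ is within $2\kappa_n$ of an end of $[0,T]$, or $\xi_k$ is not supported in $[0,T]$. Add the path $t\mapsto\int_0^t\xi_k$ to $Y$, to $\tilde Y$ and to the reported pieces.

The pieces with index congruent to $k$ do not change. The shifted triple therefore has the two-copy law for the shifted input. As in (4.3), its density with respect to $\mathbf P$ is
$$\frac{Z_\xi\tilde Z_\xi}{\mathbb E[Z_\xi\mid O^{(c)}]},$$
where $Z_\xi$ is the Cameron–Martin density, proportional to $\exp Y(\xi_k-R*\xi_k)$. The exponent has variance at most $\|\xi\|_{L^2}^2$. By Hölder's and Jensen's inequalities, the displayed density is bounded in $L^2$.

Thus the shifted $w_k$ also tends to zero in probability. The shift adds to $w_k$ the quantity
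$$2\int(q_n*\xi_k)\,dD_k=2\big(X(q_n*\xi)-\tilde X(q_n*\xi)\big).$$
This difference therefore tends to zero in probability, and in $L^2$ because its fourth moment is bounded. Since $q_n*\xi\to q*\xi$ in $L^2$, we obtain $\mathbb E\operatorname{Var}(X(q*\xi)\mid k,O^{(c)})\to0$. Conditioning on $O_k$ and all the increments outside cell $k$ can only reduce this quantity. Hence the restriction of $q*\xi$ to $[0,\ell]$ is recoverable.

**Step 3: these functions are dense.** Let $f\in L^2[0,\ell]$ be orthogonal to all the $q*\xi$. Since $q$ is even, $q*f$ vanishes outside $[0,\ell]$. Both $\hat f$ and $\hat q\hat f$ then extend to entire functions. If $f\ne0$, it follows that $\hat q$ extends to a meromorphic function. But as $\lambda\to0$,
$$\hat q(\lambda)=\frac{u^\top\nabla s}{2s^2}\sim|\lambda|^p(\alpha+\beta\log|\lambda|)$$
with $(\alpha,\beta)\ne(0,0)$. This is impossible for a meromorphic function, since $0<p<1$. So $f=0$, and every function is recoverable.

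**Step 4: removing the outside.** Let $\mathbb P_0$ be the law of Lemma 3 for $W$ equal to cell $k$. By Lemma 3(c), the joint laws of $(k,Y,O_k)$ under $\mathbb P$ and $\mathbb P_0$ are mutually contiguous. Under both laws $X(f)$ has bounded fourth moments, so approximating it in probability or in $L^2$ are equivalent.

Hence $X(f)$ can also be approximated in $L^2(\mathbb P_0)$ by functions of $k$, $O_k$ and the outside increments. Under $\mathbb P_0$, given $k$, the outside is independent of $(X(f),O_k)$. Therefore
$$\mathbb E_0\operatorname{Var}_0(X(f)\mid k,O_k)\to0.$$
Take $f=1_{[0,x]}$ and integrate over $x\in[0,\ell]$. Dominated convergence gives (d).

Finally assume (d). Let $t$ be uniform on $[0,T]$ and let $k$ be its cell. Then $Y_t-Y_{\tau_{k-1}}$ is approximated by a function of $(t,O_k)$ in $\mathbb P_0$-probability. By the same contiguity and moment bounds, it is so approximated in $L^2(\mathbb P)$. Since $Y_{\tau_{k-1}}$ is observed, (a) follows. ∎

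*Proof of Corollary 1.* For a deterministic grid, $\rho_n^B=\sum_k(\tau_k-\tau_{k-1})^2/(6T)$. So (a) follows from Theorems 2(ii) and 3(ii).

For (b), let $t$ be uniform on $[0,T]$ and let $\delta(t)\le L$ be the length of its cell. The assumption gives $\mathbb E\delta(t)\to0$. Let $x(t)$ be the $1/4$-Hölder seminorm of $Y$ on $[t-L,t]$. Estimating $Y_t$ by the last observed value gives $\rho_n\le\mathbb E[x(t)^2\delta(t)^{1/2}]\to0$. Theorem 3(i) applies. ∎

## Appendix A. A moment statistic and an efficient estimator

Let the schemes be $L$-local with $L$ fixed, and let $K\subset\Theta$ be a compact rectangle with $\theta$ in its interior.

**Lemma 10.** There are statistics $G_n\in\mathbb R^2$, depending only on the values at the anchors, whose means $\mu_n(\theta)$ satisfy, for large $n$,
$$|\mu_n(\theta_1)-\mu_n(\theta_2)|\ge c|\theta_1-\theta_2|\quad(\theta_1,\theta_2\in K).$$
Moreover $\mathbb E|G_n-\mu_n(\theta)|^2\le C/T$ and $|\operatorname{Cov}(G_n,u^\top S)|\ge c|u|$.

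*Proof.* Take a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$. For $b\ge L$ and $0\le j<\lfloor T/(3b)\rfloor$, let $f_j$ be obtained by averaging $\varphi(t/b-3j-1)$ over each cell. Then $Y(f_j)$ is observed, $\int f_j=0$, and $f_j$ is supported in $[3jb,3(j+1)b]$. The averaging changes the function by at most $CL/b$.

Let $G^{(b)}$ be the average over $j$ of $Y(f_j)^2-\|f_j\|_{L^2}^2$. By scaling, its mean is
$$\mu^{(b)}=\sigma^2b^{2H}\big(w(H)+e_b(H)\big),\qquad w(H)=H(2H-1)\iint\varphi(t)\varphi(v)|t-v|^{2H-2}\,dt\,dv>0.$$
Here $|e_b|+|e_b'|\le CL/b$, uniformly in $n$ and on $K$.

Fix $b$ large and put $G_n=(G^{(b)},G^{(2b)})$. The function $\log(\mu^{(2b)}/\mu^{(b)})$ depends only on $H$, and its derivative is $2\log2+O(L/b)\ge1$. It therefore determines $H$, and then $\mu^{(b)}$ determines $\sigma$, both in a uniformly Lipschitz way. This proves the first claim.

Since $\int f_j=0$, we have $\operatorname{Cov}(Y(f_i),Y(f_j))=O((1+|i-j|)^{p-2})$. These covariances are square summable, which gives the variance bound. Finally, by (3.3), $\operatorname{Cov}(G_n,u^\top S)$ is the derivative of $\mu_n$ in the direction $u$. ∎

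**Corollary 2.** For these schemes there are estimators $\hat\theta_n$ such that, at every interior point $\theta$ of $K$,
$$\sqrt{T_n}(\hat\theta_n-\theta)=\mathcal I_n^{-1}\Xi_n+o_{\mathbb P}(1).$$
They attain the bound of Theorem 1.

*Proof.* We use Le Cam's construction [12]. Let $\bar\theta$ minimize $|G_n-\mu_n(\cdot)|$ over $K\cap T^{-1/2}\mathbb Z^2$. By Lemma 10, $\bar\theta-\theta=O_{\mathbb P}(T^{-1/2})$.

Interpolate the log-likelihood by a quadratic polynomial at the six points $\bar\theta+z/\sqrt T$, $z\in\{0,\pm e_1,\pm e_2,e_1+e_2\}$. Let $\hat\theta_n$ be its maximizer if the polynomial is strictly concave, and $\bar\theta$ otherwise.

A ball of radius $C/\sqrt T$ contains a bounded number of lattice points, so (2.1) holds simultaneously at the six points. In the variable $h=\sqrt T(\theta'-\theta)$, the polynomial is therefore a constant plus $h^\top\Xi_n-\frac12h^\top\mathcal I_nh$, up to $o_{\mathbb P}(1)$ in its coefficients. This gives the expansion. Le Cam's third lemma, applied along bounded sequences of local parameters, shows that the bound is attained. ∎

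## Appendix B. On the assumptions

Some restriction on the scheme is needed. A scheme that reports only the sign of the first coordinate of $S$ has a two-valued likelihood ratio, and it is not LAN.

Locality cannot be dropped from Theorem 2(i). Observe $Y$ at the integers and, if $Y_1>0$, also record the whole path after time $1$. This scheme is sequential. On $\{Y_1>0\}$ we have $V_n\to0$ in probability. On the complement, Theorems 2(iii) and 3(ii) show that $V_n$ tends to a positive definite matrix. The limiting information is therefore random.

Our proofs need exact values at the anchors, so they do not cover data that are noisy at every time. They also need $H>3/4$, the range in which the law of $Y$ on a bounded interval is equivalent to Wiener measure [6]. We do not know the weakest growth condition on $L_n$ under which (2.1) holds. The standard facts on Gaussian quadratic forms used above can be found in [9].
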